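# Optimal accuracy of message passing for non-equilibrium stationary states on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the stationary magnetization of one spin can be computed in an asymmetric (kinetic) Ising model on a tree, under parallel or random sequential updates. We assume that the two couplings on a link never have opposite signs. We fix the number and strengths of the asymmetric links, and take the worst case over the tree, its fields and its symmetric couplings. Two runs of ordinary Belief Propagation then guarantee an explicit error $\Delta$, equal to $\tanh^2(\beta J)$ for a single one-way link of strength $J$. The worst-case error of the time-factorized dynamic cavity method is exactly $2\Delta$. Guaranteeing any fixed error below $\Delta$ is NP-hard. If its strength may grow with the system size, a single one-way link makes the problem PSPACE-complete on ferromagnetic trees of maximum degree three. Both hardness results concern low temperatures: couplings and fields, in units of the temperature, grow polynomially with the number of spins.

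## I. Introduction

An Ising model in equilibrium on a tree is easy to solve. Belief Propagation (BP) gives its magnetizations in linear time at every temperature [1]. Slow relaxation is no obstacle, because the Gibbs weight of a state does not depend on how the system gets there.

Once the couplings are asymmetric, the exact cavity equations involve whole spin histories. They can be closed by assuming that messages factorize in time. Aurell and Mahmoudi [2] developed this closure for stationary states under both parallel and sequential updates. They found it accurate at high temperature, and expected it to fail at low temperature for partially asymmetric networks. We determine, in the worst case on trees, how much of this failure a better scheme can remove.

Our approach has two sides. On one side, an asymmetric link can be replaced by a symmetric link together with an extra field. The two signs of this field give two equilibrium models that enclose the true one. On the other side, we build a tree with two ground states joined by two routes. The asymmetric links favour one ground state if the first route is the faster, and the other ground state if the second is. Deciding which route is faster is NP-hard, and the two outcomes lie at the two ends of the enclosing interval.

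We obtain three results, each for both update rules and for links whose two couplings do not have opposite signs. The first is a linear-time scheme with an explicit error bound $\Delta$ that depends only on the asymmetric links. Time factorization has worst-case error exactly $2\Delta$. The second is that no polynomial-time method guarantees a smaller error than $\Delta$, unless P = NP. In this sense the scheme of [2] can be improved by a factor of two and no further. The third is that a symmetric ferromagnetic tree, with one site strongly driven by a free spin, can evaluate quantified Boolean formulas in its stationary state. All our lower bounds use specially designed trees at low temperature.

Section II reviews related work and defines the model. Section III recalls time factorization, and Section IV derives the two-sided scheme. Section V states the theorems and proves optimality. Section VI discusses their scope. The Appendix proves PSPACE-completeness.

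## II. The asymmetric (kinetic) Ising model on a tree

Message passing on spin histories is due to Kanoria and Montanari [3] and to Neri and Bollé [4], who introduced time factorization for parallel updates. The approximation was studied further in [2, 5, 6]. Later schemes keep more memory, through Markov closures [7] or matrix products [8, 9]. Their accuracy has mainly been assessed numerically, and we know of no earlier determination of the best accuracy that an efficient scheme can guarantee. Recent work also indicates that trees with non-reciprocal links throughout can order in ways forbidden in equilibrium [10].

Our lower bounds join two older ideas. One is Landauer's blowtorch principle: out of equilibrium, the relative occupation of two states depends on the kinetics along the routes between them [11, 12]. The other is the hardness of energy barriers. Cutwidth, the barrier to reversing a ferromagnet, is computable in polynomial time on unweighted trees [13], but Monien and Sudborough proved it NP-hard on weighted trees [14]. Lemma 3 is a variant of their result, with its own construction and the additional properties that we need. PSPACE-hardness is known for convergence questions about Markov chains given by arbitrary circuits [15]. We also use monotone coupling [16, 17], a classical hitting-time argument [18], and the device of making a symmetric network transmit in one direction by decreasing its weights (see [19]).

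The model has $N$ spins $\sigma_i=\pm1$ on a tree. When spin $i$ is updated, it takes the value $\sigma$ with probability

$$
\frac{e^{\beta h_i\sigma}}{2\cosh\beta h_i},\qquad h_i=\theta_i+\sum_{j\in\partial i}J_{ji}\sigma_j . \tag{1}
$$

Under *parallel* updates all spins are updated at each step. Under *sequential* updates one uniformly chosen spin is updated. Each rule has a unique stationary state. We root the tree at a spin $r$ and study its stationary magnetization $m_r$. Algorithms receive the numbers $\beta J_{ij}$ and $\beta\theta_i$ as rationals.

We assume throughout that $J_{ij}J_{ji}\ge0$. A link with $J_{ij}\ne J_{ji}$ is *asymmetric*. Its *type* $(K,K')$ consists of the larger and the smaller of $\beta|J_{ij}|$ and $\beta|J_{ji}|$. It is *one-way* if $K'=0$. For a list of types $(K_l,K'_l)$, $l=1,\dots,L$, put

$$
f_K(u)=\operatorname{artanh}(\tanh K\tanh u),\qquad
\kappa=2\sum_l f_{K_l}(K_l-K_l'),\qquad
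\Delta=\tanh\frac{\kappa}{2}. \tag{2}
$$

For a single one-way link, $\Delta=\tanh^2K$.

It is convenient to treat both update rules in a common form.

- For sequential updates, we give each site an independent Poisson clock of rate one. This preserves the stationary state.
- For parallel updates, we colour the tree with two colours. One class at even steps and the other at odd steps form an autonomous chain with the same one-spin marginals. We keep this chain, and update the classes at integer and half-integer times respectively.

Neighbours are now never updated simultaneously. In particular, for symmetric couplings the Gibbs measure is stationary under both rules.

By reversing the signs of suitable spins other than $r$, we may assume that all couplings are non-negative. The dynamics is then *monotone*: copies that use the same update times and random numbers preserve the coordinatewise order.

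## III. Time-factorized approximation

The stationary time-factorized equations [2, 4], written out as Eq. (45) of [6], assign a cavity field $u_j$ to each site $j$. We absorb $\beta$ into this field. Given the fields of the children $k$ of $j$, form the kernel

$$
Q_j(\sigma\to\sigma')=\sum_{\{\sigma_k\}}\ \prod_k\frac{e^{(u_k+\beta J_{jk}\sigma)\sigma_k}}{2\cosh(u_k+\beta J_{jk}\sigma)}\ \cdot\
\frac{e^{\beta\sigma'(\theta_j+\sum_kJ_{kj}\sigma_k)}}{2\cosh\beta(\theta_j+\sum_kJ_{kj}\sigma_k)} . \tag{3}
$$

Then $u_j$ is determined by requiring $e^{u_j\sigma}/2\cosh u_j$ to be invariant under $Q_j$. At the root all neighbours are included, and the estimate is $m_r^{\rm TF}=\tanh u_r$. The fixed-point equations are the same for the two update rules [5]. On a tree they are solved uniquely, from the leaves inward.

Observe that $Q_j$ describes two parallel steps of a star with centre $j$, whose leaves carry the fields $u_k/\beta$. Thus $\tanh u_j$ is the exact stationary magnetization of the centre of that star.

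## IV. A two-sided cavity method

With all couplings non-negative, define two families of messages by

$$
u_j^\pm=\beta\theta_j+\sum_{k\ \text{child of}\ j}f_{\beta J_{kj}}\big(u_k^\pm\pm\beta|J_{kj}-J_{jk}|\big). \tag{4}
$$

**Proposition.** *For either update rule, both $m_r$ and $m_r^{\rm TF}$ lie in $[\tanh u_r^-,\tanh u_r^+]$. This interval has length at most $2\Delta$.*

*Proof.* For each site $k$ with parent $j$, replace $J_{jk}$ by $J_{kj}$ and raise $\theta_k$ by $|J_{kj}-J_{jk}|$. The new model is symmetric, so BP is exact for it and gives the root magnetization $\tanh u_r^+$. Since

$$J_{jk}\sigma_j\le J_{kj}\sigma_j+|J_{kj}-J_{jk}|,$$

its local fields dominate those of the original model in every configuration. Run both models from the same state with the same randomness. The new one stays above the original, so $m_r\le\tanh u_r^+$. Lowering the fields instead gives the lower bound.

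Apply these bounds to the star of Section III. As $f_K$ is non-decreasing, induction from the leaves gives $u_j^-\le u_j\le u_j^+$.

The derivative of $f_K$ is even, lies in $[0,1]$, and is non-increasing in $|u|$. Hence for $s\ge0$,

$$f_K(u^++s)-f_K(u^--s)\le (u^+-u^-)+2f_K(s).$$

Also $f_K(s)$ is non-decreasing in $K$. Summing over the tree gives $u_r^+-u_r^-\le\kappa$. Finally, $\tanh$ increases by at most $2\tanh(\kappa/2)$ over an interval of length $\kappa$. ∎

## V. Results

**Theorem 1.** *Fix either update rule and a list of $L\ge1$ rational types $K_l>K_l'\ge0$. Consider all trees whose asymmetric links have these types, with arbitrary fields and symmetric couplings.*

*(a) The estimate $\frac12(\tanh u_r^-+\tanh u_r^+)$ takes $O(N)$ evaluations of elementary functions and has error at most $\Delta$.*

*(b) The supremum of $|m_r^{\rm TF}-m_r|$ is $2\Delta$.*

*(c) For every fixed $\Delta'<\Delta$, computing $m_r$ to within $\Delta'$ is NP-hard. This holds even for non-negative couplings, maximum degree $L+2$, and $|\beta J_{ij}|,|\beta\theta_i|$ bounded by a polynomial in $N$.*

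**Theorem 2.** *Fix either update rule. Consider trees of maximum degree three with non-negative couplings, all symmetric except for one one-way link leading out of a leaf. Let all $|\beta J_{ij}|$ and $|\beta\theta_i|$, including the strength of that link, be bounded by a suitable fixed polynomial in $N$. Distinguishing $m_r\ge1-2^{-N}$ from $m_r\le-1+2^{-N}$ is PSPACE-complete.*

The Proposition proves Theorem 1(a) and the upper bound in (b). This section proves the rest of Theorem 1.

### A. Dynamics at low temperature

We use occupation variables $y_i=(1+\sigma_i)/2$ and put $\lambda=e^\beta$. Write $\mathbf 0$ and $\mathbf 1$ for the constant configurations. A *path* is a sequence of single flips.

An update sets $y_i=1$ exactly when $\eta<H_i$. Here $H_i=2h_i$, and $\eta$ is fresh noise with $P(\eta<u)=1/(1+\lambda^{-u})$. For $u\ge0$, each tail of $\eta$ beyond $\pm u$ has probability between $\lambda^{-u}/2$ and $\lambda^{-u}$. A quadratic energy $E(y)$ with non-positive mixed coefficients defines a symmetric ferromagnet, with Gibbs weights $\lambda^{-E}$ and $H_i=E|_{y_i=0}-E|_{y_i=1}$.

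All our energies are polynomially bounded in $N$, and we take $\beta\ge CN$ for a large constant $C$. A quantity is *negligible* if it is at most $2^{O(N)}\lambda^{-1/4}$. Constants may depend on the fixed list of types.

For a probability law $\mu$ on configurations, the *$\mu$-dynamics* resamples the updated site or class from $\mu$, conditioned on the other sites. For a Gibbs measure this is (1).

**Lemma 1.** *Suppose that $y$ and $y'$ are joined by a path of at most $N$ flips on which $\mu\ge\rho$. Then the $\mu$-dynamics goes from $y$ to $y'$ in mean time $O(N/\rho)$.*

*Proof.* Consider a random walk on a weighted graph, and a directed edge $u\to v$ that is crossed with stationary probability $\phi$ per step. Its mean return time is at most $1/\phi$. So, from $v$, the walk crosses this edge and visits both endpoints within $1/\phi$ steps on average.

Sequential dynamics is such a walk on configurations, making $N$ steps per unit time on average. Every edge of the path has $\phi\ge\rho/2N$.

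Alternating dynamics is such a walk on a bipartite graph whose vertices are the configurations of one colour class. Its edges are the full configurations $y$, with $\phi=\mu(y)/2$, and the current configuration is the edge last crossed. Consecutive configurations of the path share a vertex.

In both cases, add the mean times along the path. ∎

**Lemma 2.** *Let $T\le\lambda^{{\rm poly}(N)}$ and $\ell,\ell'\ge1$. Suppose that an event depends only on the update times and noise in a window of length $O(\ell)$, and has probability at least $c/\ell'$ for a constant $c>0$. Except with negligible probability, every subinterval of $[0,T]$ of length $\lambda\ell\ell'$ contains a translate of the window in which the event occurs.*

*Proof.* Round the window length up to an integer and tile the time axis. The events in different tiles are independent. Each subinterval contains at least a constant times $\lambda\ell'$ consecutive tiles. The failure probability is therefore at most $Te^{-c'\lambda}$. ∎

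In particular, we may always assume that every site is updated in every interval of length $\lambda$.

### B. A tree with a hard energy barrier

Let $G$ be a graph with vertices $1,\dots,p$ and edges $e_1,\dots,e_{d-1}$, and let $2\le k\le p$. Deciding whether $G$ has an independent set of size $k$ is NP-complete [20]. Put $e_d=\emptyset$, $a_{i0}=0$, and for $1\le j\le d$,

$$
a_{ij}=p+2j+\mathbb 1\{i\in e_j\},\qquad C_j=k(p+2j)+1 .
$$

Also put

$$S=a_{id}=p+2d,\qquad W=S+1,\qquad \Gamma=20pW,\qquad b=\Gamma-(p-k).$$

The *lock* is a tree with a spine $q=c_0,c_1,\dots,c_p$. Branch $i$ hangs from $c_i$ and has sites $v_{i0},\dots,v_{id}$ and $w_{ij},w'_{ij}$ for $1\le j\le d$. It also has a parameter $x_i\in\{0,1\}$. We use the same letter for a site and its occupation, and write $[y\to y']=y(1-y')$. The energy is

$$
\begin{aligned}
F={}&-pS\,q+pW\sum_{i=1}^p[c_{i-1}\to c_i]\\
&+W\sum_{i=1}^p\Big([c_i\to v_{i0}]+[v_{i0}\to x_i]+\sum_{j=1}^d\big([v_{i,j-1}\to v_{ij}]+[v_{ij}\to w_{ij}]\big)\Big)\\
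&+\sum_{i=1}^p\sum_{j=1}^d\Big((a_{ij}-a_{i,j-1})\,w_{ij}+(\Gamma-C_j)[w_{ij}\to w'_{ij}]+2\Gamma[w'_{ij}\to w_{ij}]\Big).
\end{aligned}\tag{5}
$$

This is a ferromagnet on a tree of maximum degree three. Every displayed coefficient except the first is a positive integer. Call branch $i$ *complete* if $x_i=1$ and $w_{ij}=1$ for all $j$. Let $I$ be the set of complete branches.

**Lemma 3.**

*(i) If $q=0$, then $F\ge0$, with equality only at $\mathbf 0$. If $q=1$, then $F\ge p-|I|$, and $F=0$ is possible only at $\mathbf 1$.*

*(ii) At the end of a path from $\mathbf 0$ on which $q=0$ and $F\le\Gamma$, any $k$ complete branches form an independent set of $G$. The $x_i$ may vary along the path.*

*(iii) Suppose that $x_i=1$ on an independent set of size $k$. Then an increasing path with $q=0$ and $F\le\Gamma$ leads from $\mathbf 0$ to a configuration $y^*$, at which raising $q$ gives $F=p-k$.*

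*(iv) Let all $x_i=1$. After $q$ is raised in $\mathbf 0$ or in $y^*$, an increasing path with $F\le\Gamma$ leads to $\mathbf 1$.*

*Proof.* (i) For $q=0$ all terms are non-negative. If they all vanish, then every $w_{ij}$ is zero, and the arrows force every other site to zero.

Let $q=1$. If some $c_i=0$, then $F\ge pW-pS=p$. Otherwise each incomplete branch violates an arrow and costs at least $W$, while each complete branch costs at least $S$. This gives $F\ge p-|I|$. If $F=0$, all branches are complete and no arrow is violated, so the configuration is $\mathbf 1$.

(ii) Let $I_0$ consist of $k$ complete branches, and fix $j$. Consider the last flip among the sites $w_{ij'}$ with $i\in I_0$ and $j'\le j$. It raises some $w_{ij'}$. Its partner $w'_{ij'}$ is zero at that moment, since otherwise the preceding energy would be at least $2\Gamma$. Just after the flip,

$$\Gamma\ge F\ge\Gamma-C_{j'}+\sum_{i\in I_0}a_{ij}.$$

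Hence $k(p+2j)+|I_0\cap e_j|\le C_{j'}\le C_j$, which says that $|I_0\cap e_j|\le1$.

(iii) Let $I_0$ be the independent set. For $j=1,\dots,d$ in turn, and each $i\in I_0$, raise $w_{ij}$ and then $w'_{ij}$. During round $j$,

$$F\le\Gamma-C_j+\sum_{i\in I_0}a_{ij}\le\Gamma.$$

Next raise $v_{id},\dots,v_{i0}$ for $i\in I_0$, at no cost. Finally raise $c_p,\dots,c_1$. The energy increases to $kS+(p-k)W=pS+p-k\le\Gamma$. Raising $q$ subtracts $pS$.

(iv) When starting from $\mathbf 0$ with $q$ raised, first raise $c_1,\dots,c_p$, which keeps $F\le2pW$. In both cases the spine is now full, each branch is empty or full, and $F\le p$. Fill the empty branches one at a time, in the order used in (iii). Each filled branch lowers $F$ by one. Meanwhile $F\le p+a_{ij}+\Gamma-C_j\le\Gamma$, because $k\ge2$. ∎

### C. Hardness of any smaller error

We now prove Theorem 1(c). Set all $x_i=1$. Attach a site $q'$ to $q$, and let

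$$
E=F+b\,[q\to q']+(\Gamma+\tfrac12)[q'\to q]. \tag{6}
$$

This energy takes values in $\frac12\mathbb Z$. It vanishes at $\mathbf 0$ and $\mathbf 1$ and is at least one elsewhere. For each type, attach to $q$ a leaf $\sigma_l$ with zero field, $\beta J_{lq}=K_l$ and $\beta J_{ql}=K'_l$. The root is $q$.

Call the instance positive if $G$ has an independent set of size $k$, and negative otherwise. We show that, up to a negligible error,

$$
m_q=\begin{cases}+\Delta&\text{for a positive instance},\\ -\Delta&\text{for a negative instance}.\end{cases} \tag{7}
$$

With $\beta=CN$, any estimate within $\Delta'$ then has the correct sign, which proves (c).

Put $B=\Gamma$ for a positive instance and $B=\Gamma+\frac12$ for a negative one. Let $T=\lambda^{B+1/4}$.

*Step 1: removing the leaves.* The fields derived from (6), without the leaves, are

$$
H_q=pS-pW(1-c_1)-b(1-q')+(\Gamma+\tfrac12)q',\qquad
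H_{q'}=bq-(\Gamma+\tfrac12)(1-q).
$$

Each is at least $0.95\Gamma$ if the other site of the pair is occupied, and at most $-0.95\Gamma$ otherwise. The leaves change $H_q$ by $O(1/\beta)$. So an update of $q$ or $q'$ copies the other site unless $|\eta|\ge0.9\Gamma$. Call such an update *exceptional*.

The probability that an exceptional update occurs before time $3\lambda$, or that two occur in $[0,T]$ within $3\lambda$ of each other, is $O(\lambda^{1-0.9\Gamma}+T\lambda^{1-1.8\Gamma})$. This is negligible. Otherwise, before each exceptional update, $q=q'$ has been constant long enough for every leaf to be updated since the previous one. These leaf updates use distinct noise variables, independent of the update times and of the noise at all other sites.

We may therefore draw the leaves afresh at each update of $q$, with laws proportional to $e^{K_l'\sigma_l(2q'-1)}$. This changes the law of the remaining trajectory on $[0,T]$ negligibly, for any initial state. For $q'=0$,

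$$
\Big\langle e^{2\sum_lK_l\sigma_l}\Big\rangle=\prod_l\frac{\cosh(2K_l-K_l')}{\cosh K_l'}=e^\kappa . \tag{8}
$$

Thus $q$ is set to 1 with probability $e^\kappa\lambda^{H_q}+O(\lambda^{-1.9\Gamma})$. By symmetry, for $q'=1$ it is set to 0 with probability $e^\kappa\lambda^{-H_q}+O(\lambda^{-1.9\Gamma})$.

Up to a further negligible error, we obtain the *reduced model*. It has no leaves $\sigma_l$, and $H_q$ is replaced by $H_q+\kappa(1-2q')/\beta$. It is still monotone.

*Step 2: a candidate stationary state.* Let $\Omega$ be the set of configurations joined to $\mathbf 0$ by paths with $E\le B$. It contains an increasing path from $\mathbf 0$ to $\mathbf 1$:

- For a positive instance, follow Lemma 3(iii), raise $q$ to reach $E=\Gamma$, raise $q'$, and follow (iv).
- For a negative instance, raise $q'$ to reach $E=\Gamma+\frac12$, raise $q$, and follow (iv).

We construct a bounded function $\psi$ on $\Omega$ such that, within $\Omega$, raising $q$ changes $\psi$ by $\kappa(1-2q')$ and flipping any other site leaves it unchanged.

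For a positive instance take $\psi=\kappa q$. This works because $\Omega$ has no configuration with $(q,q')=(0,1)$.

For a negative instance, let $\Omega_0$ be the set joined to $\mathbf 0$ by paths in $\Omega$ with $q=0$. Take

$$\psi=\kappa q-2\kappa\,\mathbb 1\{y\notin\Omega_0\}.$$

Flips of sites other than $q$ preserve membership of $\Omega_0$. There are two ways to raise $q$ within $\Omega$.

- If $q'=1$, the lower configuration has $F=0$. Its lock is then empty, so it belongs to $\Omega_0$, and $\psi$ changes by $-\kappa$.
- If $q'=0$, the upper configuration has $F\le p-k$, since $F$ is an integer. So $|I|\ge k$. By Lemma 3(ii) the lower configuration is outside $\Omega_0$, and $\psi$ changes by $+\kappa$.

Let $\mu$ be proportional to $\lambda^{-E}e^\psi$ on $\Omega$. Both $\mu(\mathbf 0)$ and $\mu(\mathbf 1)$ are bounded below, and the remaining mass is negligible. Since $\psi(\mathbf 1)-\psi(\mathbf 0)=\pm\kappa$, the magnetization of $q$ under $\mu$ satisfies (7).

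*Step 3: convergence to the candidate.* Fix the configuration outside an updated site or class, and call the set of its completions a *fibre*. On a fibre, $E$ is a sum of one-site terms. Any two of its configurations with $E\le B$ are therefore joined within it by a path with $E\le B$: perform the energy-lowering flips first.

On a fibre meeting $\Omega$, the property of $\psi$ now shows that the $\mu$-update is the reduced update conditioned on $E\le B$. Start both dynamics from the same sample of $\mu$, and couple their updates optimally. The probability of a first disagreement at a given update is at most

$$O\Big(\sum_{y:E(y)>B}\lambda^{-E(y)}\Big)=O(2^N\lambda^{-B-1/2}).$$

They therefore agree up to time $T$, except with negligible probability. Since $\mu(\mathbf 1)$ is bounded below, the same holds when both start from $\mathbf 1$.

By Lemma 1, the $\mu$-dynamics goes from $\mathbf 1$ to $\mathbf 0$ in mean time $O(N\lambda^B)$. Hence the reduced model does so before $T$, except with negligible probability. By monotonicity, its trajectories from all initial states have then merged. Its law at time $T$ is thus negligibly far from $\mu$, whatever the initial state.

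Start the original model in its stationary state and apply Step 1. This proves (7). ∎

### D. Time factorization versus the exact state

It remains to prove the lower bound in Theorem 1(b). Fix a negative instance, for example a single edge with $k=2$, which gives $18+L$ spins. Let $\beta\to\infty$ with the types fixed. By (7), $m_q\to-\Delta$.

Let $\pi$ be the Gibbs measure of (6). The branches at $c_1$ and $q'$ are symmetric, so their time-factorized messages equal the BP messages, by the Proposition. Thus (3) draws $c_1$ and $q'$ from $\pi(\cdot\mid q)$. Write

$$P_{10}=\pi(q=1,q'=0),\qquad P_{01}=\pi(q=0,q'=1).$$

Lowering $q'$ in $\mathbf 1$ costs $b\le\Gamma$, whereas $(q,q')=(0,1)$ costs at least $\Gamma+\frac12$. Hence $P_{01}/P_{10}\to0$.

Raising $q$ multiplies the Gibbs weight by $\lambda^{H_q}$. Splitting according to $q'$ and using (8), we get

$$
\begin{aligned}
\pi(q=0)\,Q_q(0\to1)&=(e^\kappa+o(1))P_{10}+O(P_{01}),\\
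\pi(q=1)\,Q_q(1\to0)&=(1+o(1))P_{10}+O(P_{01}).
\end{aligned}
$$

Since $\pi(q=1)\to\frac12$, the invariant odds of $Q_q$ tend to $e^\kappa$. So $m_q^{\rm TF}\to+\Delta$, and the error tends to $2\Delta$. ∎

The approximation selects the flip of $q$ with the lowest energy. It cannot detect that this flip is separated from $\mathbf 0$ by a higher barrier.

## VI. Conclusion and Discussion

For trees with a prescribed list of asymmetric links, and no link with couplings of opposite signs, we have found the best worst-case accuracy attainable in polynomial time, assuming P ≠ NP. It is the same for parallel and sequential updates, and two numbers per link suffice to attain it. Longer memories or matrix-product messages cannot improve this guarantee while their cost remains polynomial.

Such refinements can still help greatly on particular instances. Our examples have tuned fields and large symmetric couplings, and say nothing against the accuracy observed in [2] on random graphs at high temperature.

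We have not determined the optimal error when all couplings are bounded independently of $N$, or when a link may have couplings of opposite signs. We also do not know whether PSPACE-hardness persists, with a smaller gap, for a one-way link of fixed strength.

## Appendix: Proof of Theorem 2

We reduce from the PSPACE-complete problem of evaluating a quantified formula in conjunctive normal form [20]. Let its variables be $X_1,\dots,X_n$, outermost first. Slow switches will run through the assignments, and the lock will test them. A chain of filters, driven by the free spin, will evaluate the quantifiers.

### 1. Construction

We use a standard graph $G$. It has one vertex for each of the $2n$ literals and one for each occurrence of a literal in a clause. Join complementary literals, join occurrences in the same clause, and join each occurrence to the complementary literal. Let $k$ be $n$ plus the number of clauses.

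Set $x_i=1$ at occurrence vertices. Encode an assignment by setting $x_i=1$ at its true literals and $x_i=0$ at its false ones. The vertices of $G$ split into $k$ cliques, and an independent set of size $k$ must meet each. Such a set exists within $\{i:x_i=1\}$ exactly when the assignment satisfies all clauses.

Put

$$M=20(n+2),\qquad \Theta=M\Gamma,\qquad A=M(b-1)\ge0.95\,\Theta,$$

$$s_\nu=\Theta+20(n-\nu+1),\qquad \tau_\nu=\lambda^{s_\nu}\qquad(0\le\nu\le n).$$

*Core.* The core consists of the lock and $q'$. Its energy is $ME_c$, where

$$E_c=F+q+(b-1)[q\to q']+3\Gamma[q'\to q].$$

For every $x$, this integer is zero at $\mathbf 0$ and positive elsewhere.

*Switches.* Turn the parameter $x$ of each literal into a site. Give it a partner $x'$ and the additional energy

$$\alpha_+x'-\alpha_-x+5\Theta[x\to x'].$$

For both literals of $X_\nu$, take $(\alpha_-,\alpha_+)=(s_\nu+1,s_\nu+9)$ if $X_\nu$ is existential. Exchange the two values if it is universal. The core and switches, taken alone, form the *reference system*, which is in detailed balance.

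*Filters.* Add a free spin $\xi$, a chain $z_0,\dots,z_R$, and leaves $z'_1,\dots,z'_R$. With $D_j=4\Theta(R+1-j)$, set

$$H_\xi=-A,\qquad H_{z_0}=D_0(q'+\xi-2)+D_1z_1+2\Theta,$$

and add $D_0z_0$ to $H_{q'}$. Each pair $(z_j,z_j')$ is a *cell*, with an exponent $0<\alpha\le2\Theta$. There are two kinds:

$$
\begin{array}{lll}
\text{OR:}&H_{z_j}=D_j(z_{j-1}+z_j'-1)+D_{j+1}z_{j+1}+2\Theta,&H_{z_j'}=D_j(z_j-1)+\alpha,\\[2pt]
\text{AND:}&H_{z_j}=D_j(z_{j-1}+z_j'-2)+D_{j+1}z_{j+1}+2\Theta,&H_{z_j'}=D_jz_j-\alpha .
\end{array}
$$

A *block of scale $\ell$* consists of $2\Theta$ consecutive cells of one kind, with $\lambda^{\alpha-1}=\ell$. Its input is the preceding chain site and its output is its last chain site. After $z_0$, the chain contains:

1. One OR cell with $\alpha=3$.
2. An OR block of scale $\lambda^{\Theta+2}$, with output $Y_n$.
3. For $\nu=n,\dots,1$, a block of scale $\lambda^{10}\tau_\nu$ followed by one of scale $\lambda^{15}\tau_\nu$, with output $Y_{\nu-1}$. They are OR then AND if $X_\nu$ is existential, and AND then OR if it is universal.

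The root is $Y_0=z_R$. The network is a tree of maximum degree three with non-negative couplings. Its only asymmetric link is the one-way link from $\xi$ to $z_0$. Its size and parameters are polynomial in the size of the formula, and $\Theta\le N$.

### 2. Separating the components

Start the network in its stationary state and run it until $T=\lambda^{3\Theta/2}$. We repeatedly discard events of negligible probability. First, we may assume $|\eta|<2\Theta$ at all updates. The filters then obey

$$
\begin{array}{lll}
&z_0\leftarrow q'\wedge\xi,&\\
\text{OR:}&z_j\leftarrow z_{j-1}\vee z_j',&z_j'\leftarrow z_j\wedge\{\eta<\alpha\},\\
\text{AND:}&z_j\leftarrow z_{j-1}\wedge z_j',&z_j'\leftarrow z_j\vee\{\eta<-\alpha\}.
\end{array}
$$

*The filters do not disturb the reference system.* We may assume that no update sets $\xi=1$ before time $4\lambda$. Then $z_0\le q'\le q$ at time $3\lambda$, and every later update preserves these inequalities. An update of $q'$ can therefore differ from its reference update only if $z_0=1$ and $\eta\ge A$. But $z_0=1$ requires an update of $\xi$ with $\eta<-A$ during the preceding $2\lambda$ time units. The expected number of such coincidences is $O(T\lambda^{1-2A})$, which is negligible. After time $3\lambda$, the core and switches thus follow the reference dynamics.

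*The reference system equilibrates.* Join $\mathbf 0$ to $\mathbf 1$ as follows. Raise each pair $x',x$ and each pair $w,w'$. Then raise the $v$ sites and the $c$ sites from their far ends, and finally $q$ and $q'$. Each fully raised switch contributes $\pm8$, and $16n\le M$. So the energy on this path is at most $\Theta+M(pS+2)$, and the minimum energy is at least $-M$.

Lemma 1 applies with $\rho=2^{-N}\lambda^{-1.1\Theta}$. By monotonicity, all reference trajectories started at time $3\lambda$ have merged by time $T/2$, except with negligible probability. On the *final window* $[T-\tau_0,T]$ we may therefore use a stationary reference trajectory.

Conditioning its Gibbs measure on the switches gives

$$P(E_c\ge\Gamma+1)\le2^N\lambda^{-\Theta-M},\qquad P(\text{core}\ne\mathbf 0)\le2^N\lambda^{-M}.$$

For parallel updates, process the sites of a class one at a time. Every intermediate configuration still has the Gibbs law. Since $\tau_0=\lambda^{\Theta+M-20}$, union bounds let us assume the following in the final window:

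- **(E1)** $E_c\le\Gamma$ at all times.
- **(E2)** The core is $\mathbf 0$ at every multiple of $\lambda^\Theta$, and at every update of a switch site $x$ with $\eta\ge\alpha_-$.

For (E2), the expected number of such times is $O(N\lambda^{M-20})$, and the noise of an update is independent of the preceding state. By (E2), the field from the lock never changes the outcome of a switch update. In the final window,

$$x\leftarrow x'\wedge\{\eta<\alpha_-\},\qquad x'\leftarrow x\vee\{\eta<-\alpha_+\}.$$

Call an update of $z_j'$, $x$ or $x'$ a *spark* if the noise condition in its rule takes its rare value. Sparks of $x'$ are *up-sparks*, and those of $x$ are *down-sparks*. A spark is *effective* if the partner site is then updated without a spark, within one time unit and before the sparking site is updated again. By Lemma 2, a site with exponent $\alpha$ has an effective spark, including the partner's update, in every interval of length $\lambda^{\alpha+1}$.

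### 3. Action of a block

Except with negligible probability, every OR block of scale $\ell$ has the following properties at all times up to $T$:

- **(B1)** If its input is 1 on $[s,t]$ and $t-s\ge\lambda^2$, its output is 1 on $[s+\lambda^2,t+\ell]$.
- **(B2)** If its input is 0 on $[s,t]$, its output is 0 on $[s+\lambda^3\ell,t]$.

The same statements hold for AND blocks with 0 and 1 exchanged.

To prove (B1), note that all $2\Theta$ cells spark in a given interval of length $4\ell$ with probability at most $(5/\lambda)^{2\Theta}$. A union bound over $O(T)$ intervals lets us assume that every interval of length $2\ell$ leaves some cell without a spark.

All chain sites of the block are 1 from time $s+2\Theta\lambda\le s+\lambda^2-\lambda$ until $t$. Choose a cell with no spark in $[t-\lambda,t+\ell]$. It has $z_j=z_j'=1$ at time $t$, and keeps these values until $t+\ell$. All later chain sites of the block also stay at 1.

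To prove (B2), observe that an effective spark empties a cell whose input is 0. The cell stays empty while its input remains 0. Emptying the cells in turn takes time at most $2\Theta\lambda^{\alpha+1}\le\lambda^3\ell$.

### 4. Evaluating the formula

Let $\chi\in\{0,1\}^{2\nu}$ encode an assignment of $X_1,\dots,X_\nu$. Let $V(\chi)$ be the truth value of the remaining quantified formula, and let $x^{(\nu)}$ be the vector of the first $2\nu$ switches.

**Claim.** *Except with negligible probability, the following holds for all $\nu$, all $\chi$, and all intervals $[s,t]$ in the final window.*

- *If $V(\chi)=1$ and $x^{(\nu)}\ge\chi$ on $[s,t]$, then $Y_\nu=1$ on $[s+\tau_\nu,t]$.*
- *If $V(\chi)=0$ and $x^{(\nu)}\le\chi$ on $[s,t]$, then $Y_\nu=0$ on $[s+\tau_\nu,t]$.*

We use downward induction on $\nu$.

*Base case, $V(\chi)=0$.* By (E2), the core is $\mathbf 0$ at some time in $[s,s+\lambda^\Theta]$. By (E1), $q'=0$ as long as $q=0$. If $q$ were next raised before time $t$, we would have

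$$\Gamma\ge E_c\ge p-|I|+b=\Gamma+k-|I|.$$

Thus $|I|\ge k$, and Lemma 3(ii) would give an independent set allowed by $\chi$. This is impossible. So $q'$ stays at 0. Then $z_0$ is 0 after a further time $\lambda$, and $z_1$ after another $\lambda^4$. By (B2), $Y_n$ is 0 after another $\lambda^{\Theta+5}$. The total delay is less than $\tau_n$.

*Base case, $V(\chi)=1$.* In a window of length $2\lambda^{\Theta+1}$, run an auxiliary copy of the core and $\xi$. Start it from $\mathbf 0$, freeze $x=\chi$ and $z_0=0$, and use the actual update times and noise. It has the Gibbs dynamics of $ME_c+A\xi$.

Follow Lemma 3(iii), and then raise $q$, $q'$ and $\xi$. The energy never exceeds $\Theta$. By Lemma 1, the copy reaches $q'=\xi=1$ within time $\lambda^{\Theta+1}$ with probability at least $1/2$.

At the first such time, require also that successive updates pass the value 1 to $z_0$, $z_1$ and $z_1'$ within two time units, and that $z_1'$ has no spark for time $\lambda^2+2$. The required order of updates is automatic for the parallel rule. For the sequential rule, require that these three be the only updates of $q',\xi,z_0,z_1,z_1'$ in those two time units.

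The combined event has probability bounded below and depends only on the update times and noise in the window. By Lemma 2 it occurs in every interval of length $\lambda^{\Theta+2}$, simultaneously for all satisfying $\chi$.

While $x^{(n)}\ge\chi$, the actual system dominates the auxiliary copy. Each occurrence therefore makes $z_1=1$ for a time $\lambda^2$. By (B1), $Y_n=1$ on $[s+\lambda^{\Theta+2},t]$.

*Induction step.* Suppose that $X_\nu$ is existential. Write $\tau=\tau_\nu$, and let $\chi$ assign the first $\nu-1$ variables. For the switches of $X_\nu$, down-sparks have rate of order $1/(\lambda\tau)$ and up-sparks have rate of order $1/(\lambda^9\tau)$.

Suppose that $V(\chi)=1$. Choose a literal of $X_\nu$ that makes the remaining formula true. In a window of length $3\tau$, with probability at least a constant times $\lambda^{-9}$, its switch has an effective up-spark in the first third and no down-spark throughout. The switch is then 1 during the last two thirds. By induction, $Y_\nu=1$ during the last third.

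By Lemma 2 this happens in every subinterval of $[s,t]$ of length $\lambda^{10}\tau$. By (B1), the OR block outputs 1 from time $s+\lambda^{10}\tau$ until $t$. By the AND version of (B2), $Y_{\nu-1}=1$ after a further $\lambda^{18}\tau$. The total delay is less than $\tau_{\nu-1}=\lambda^{20}\tau$.

Suppose instead that $V(\chi)=0$, so that both extensions of $\chi$ are false. Call a window of length $\lambda^{14}\tau$ *quiet* if it contains no two up-sparks, one from each switch of $X_\nu$, within $\lambda^3\tau$ of each other. The expected number of such pairs is

$$O\big(\lambda^{14}\tau\cdot\lambda^3\tau\cdot(\lambda^9\tau)^{-2}\big)=O(1/\lambda).$$

By Lemma 2, every subinterval of $[s,t]$ of length $\lambda^{15}\tau$ contains a quiet window.

Effective down-sparks occur in every interval of length $\lambda^2\tau$. A switch can therefore be 1 only if it had an up-spark in the preceding $\lambda^2\tau$ time units. Let $u$ be a time at least $\lambda^3\tau$ into a quiet window. One of the two switches must be 0 throughout $[u-\tau,u]$. On that interval, $x^{(\nu)}$ lies below one of the two extensions of $\chi$, so $Y_\nu(u)=0$ by induction.

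By (B2), the OR block outputs 0 throughout the quiet window, except possibly for its first $\lambda^3\tau+\lambda^{13}\tau$ time units. More than $\lambda^2$ time units remain. The AND version of (B1) gives $Y_{\nu-1}=0$ on $[s+\lambda^{15}\tau,t]$.

For a universal variable, exchange 0 with 1, up-sparks with down-sparks, and OR with AND. The properties of the switches and blocks used above are symmetric under this exchange, as is the Claim. This completes the induction.

At $\nu=0$, the Claim says that the root at time $T$ equals the truth value of the formula, except with negligible probability. The network is stationary. With $\beta=CN$ and $C$ large, we get $m_r\ge1-2^{-N}$ for a true formula and $m_r\le-1+2^{-N}$ for a false one.

### 5. Membership in PSPACE

For polynomially bounded parameters, every entry of the $N$-step transition matrix is at least $2^{-{\rm poly}(N)}$, under either original update rule. Hence $2^{{\rm poly}(N)}$ steps bring the chain within $1/10$ of stationarity in total variation. Entries of this matrix power can be computed by recursive squaring, with polynomial recursion depth and polynomially many digits. This determines the sign of $m_r$ in polynomial space. ∎
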